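# The cost of forgetting the order of transmissions on a weighted infection graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the contagion model of Khim and Loh, edge weights can be estimated at rate $k^{-1/2}$ from an ordered list of $k$ transmissions. We ask how much of this information is carried by the order itself. For every strongly connected graph and every identifiable set of covariates, we prove that the unordered transmission counts are locally asymptotically normal and compute their Fisher information. The information can be singular. Suppose the covariates span $s$ effects that depend only on the source of an edge, and let $\alpha_s$ be the $s$-th *smallest* real part of an eigenvalue of the weight matrix, relative to its Perron root. For covariates in general position and a diagonalizable weight matrix, the optimal rate is $k^{-1/2}$, $(\log k/k)^{1/2}$ or $k^{\alpha_s-1}$, according as $\alpha_s$ is below, at or above $1/2$. One explicit estimator attains all three rates and is efficient in the first case. Knowing which transmissions belong to the first half of the outbreak restores the rate $k^{-1/2}$ on every graph.

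## 1 Introduction

Records of an outbreak often say how many transmissions passed from one region to another without saying when they occurred. The same is true of referrals between communities and of reposts between groups of users. Recovering the chronology may be expensive, so it is natural to ask what the chronology is worth. Does losing it widen confidence intervals by a constant factor, or can it make accurate estimation impossible at any realistic sample size?

We study this question in the model of Khim and Loh [8], where a region transmits along an edge in proportion to its case count and to a log-linear edge weight. For ordered data, they show that the maximum likelihood estimator is asymptotically normal. For unordered data, the likelihood is a sum over histories. They propose two estimators that avoid this sum and prove that one is consistent, leaving rates and confidence intervals open.

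The model is a Pólya urn, whose fluctuations change character when an eigenvalue crosses half the Perron root [2, 6]. This transition is known to slow down particular estimators for branching processes [1] and network sampling [12]. Roch and Rohe [11] overcome it by generalized least squares, using the observed sampling tree. Likelihood theory for two-color urns has been developed from ordered draws [4, 9], and estimators based on a final snapshot have been studied for preferential attachment [5, 14]. We know of no earlier work that determines the best possible accuracy from the final composition of an urn across these regimes.

Our first contribution is an exact formula for the information in the unordered data. For symmetric weights with equal row sums, it says that a source effect along an eigenvector with normalized eigenvalue $\lambda$ keeps the fraction
$$\frac{(1-2\lambda)_+}{2-2\lambda}$$
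of its information. Our second contribution is an estimator and a matching lower bound. Although the second largest eigenvalue governs the fluctuations of the urn, the optimal rate is found by counting eigenvalues from the opposite end of the spectrum. On the directed 50-cycle simulated in [8], the projected empirical estimator proposed there has error of order about $k^{-0.008}$. Ours has error of order $k^{-1/2}$ with up to 33 generic covariates, and with 34 no estimator does.

Section 2 sets up the model, and Section 3 states the main results. Section 4 treats general weights and partial order information. Section 5 works out the directed cycle, and Section 6 lists open questions. Proofs are collected in the appendices.

## 2 Background and problem setup

### 2.1 Notation

Counts and distributions are row vectors. Parameters and functions on vertices or edges are column vectors. We write $|\cdot|$ for the Euclidean norm and its operator norm, and $\Gamma^+$ for the pseudoinverse of $\Gamma$. The positive constants $K$ and $\epsilon$ may change from line to line. The graph is fixed, and $k\to\infty$.

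### 2.2 Stochastic spreading model

Consider a strongly connected directed graph with $n\ge2$ vertices and $m$ edges, where loops are allowed. Edge $e$ has weight $w(e)\propto\exp(x_e^T\beta)$, with $\beta\in\mathbb R^d$. The vectors $x_e^T$ are the rows of a matrix $X$. As in [8], we assume that $[X,\mathbf 1]$ has rank $d+1$.

The outbreak starts with one case at a uniformly chosen vertex. At each step, an edge $(u,v)$ is chosen with probability proportional to $w(u,v)$ times the number of cases at $u$, and a case is added at $v$. The *unordered data* are the vector $c_k\in\mathbb Z^m$ counting the first $k$ transmissions by edge. We put $\hat q=c_k/k$.

Fix $\beta_0$. A sequence $\beta_k$ is *local* if $|\beta_k-\beta_0|=O(k^{-\epsilon})$ for some $\epsilon>0$. Quantities written without an argument are evaluated at $\beta_0$.

### 2.3 Generalized Pólya urns

Let $H_{e,v}=1$ if $e$ ends at $v$, and let $D_{u,e}=w(e)$ if $e$ starts at $u$. All other entries are zero. Then $W=DH$ is the $n\times n$ weight matrix and $A=HD$ is the $m\times m$ replacement matrix of the urn. Both are irreducible.

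Rescaling the weights does not change the model, so for each $\beta$ we make the Perron root equal to one. We order the eigenvalues of $W$ so that
$$1=\lambda_1>\Re\lambda_2\ge\dots\ge\Re\lambda_n .$$
The matrix $A$ has these eigenvalues and $m-n$ further zeros.

Define $q$ and $h$ by $qA=q$, $Ah=h$ and $q\mathbf 1=qh=1$. Let $p=qH$, so that $q(u,v)=p(u)w(u,v)$. Put $Q=\operatorname{diag}(q)$, $\langle f,g\rangle=f^TQg$ and $\|f\|^2=\langle f,f\rangle$. By [8, Section 3.4], the Fisher information per transmission in the ordered data is
$$I_{\mathcal O}=X^T(Q-q^Tq)X .$$

Let $\Pi_{<a}$ be the spectral projection of $A$ for the eigenvalues with real part less than $a$, and define $\Pi_{\le a}$ similarly. We write $\Pi_-=\Pi_{<1/2}$ and
$$\Gamma=\int_0^\infty e^{-t}\,(e^{tA}\Pi_-)^TQ\,e^{tA}\Pi_-\,dt,\qquad J_a=X^TQ\,\Pi_{<a}(I-A\Pi_{<a})^{-1}\quad(0<a\le1). \tag{1}$$
The matrix $\Gamma$ is the familiar limiting covariance of urn theory [6].

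### 2.4 Source effects and slow modes

The stochastic matrix $P(v,u)=q(u,v)/p(v)$ gives the long-run probability that a case at $v$ came from $u$. It has the same eigenvalues as $W$. We compare two subspaces of the $(n-1)$-dimensional space of vertex functions modulo constants.

**Definition 1.** The space $\mathcal S$ of *source effects* consists of the functions $g$ such that $(u,v)\mapsto g(u)$ lies in the column space of $[X,\mathbf 1]$. The space $\mathcal H(a)$ is the real invariant subspace of $P$ for the eigenvalues with real part at least $a$. We set
$$s=\dim\mathcal S,\qquad \alpha=\max\{a:\mathcal S\cap\mathcal H(a)\ne0\},\qquad \alpha_s=\Re\lambda_{n-s+1},$$
with $\alpha=\alpha_s=-\infty$ if $s=0$.

For example, source population and source precipitation are source effects in the Ebola analysis of [8].

Counting dimensions gives $\alpha_s\le\alpha\le\Re\lambda_2$. We say that the covariates are in *general position* if $\alpha=\alpha_s$. For given weights, this fails only when $\mathcal S$ lies in a proper algebraic subset of the Grassmannian, because $\dim\mathcal H(a)\le n-1-s$ for $a>\alpha_s$.

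## 3 Estimation from unordered data

### 3.1 Fisher information

We begin with the likelihood of the counts. No assumption on the spectrum is needed.

**Theorem 2.** *Let $I_{\mathcal U}=J_{1/2}\Gamma^+J_{1/2}^T$. Under $\beta_0$, there are statistics $T_k\Rightarrow N(0,I_{\mathcal U})$ such that, for every $\gamma\in\mathbb R^d$,*
$$\log\frac{\mathbb P_{\beta_0+\gamma/\sqrt k}(c_k)}{\mathbb P_{\beta_0}(c_k)}=\gamma^TT_k-\tfrac12\gamma^TI_{\mathcal U}\gamma+o_P(1).$$
*Moreover,*
$$\gamma^TI_{\mathcal U}\gamma=\max_{f=\Pi_-f\ne0}\ \frac{\langle X\gamma,f\rangle^2}{\|f\|^2+\int_0^\infty e^{-t}\|e^{tA}Af\|^2\,dt}. \tag{2}$$
*The matrix $I_{\mathcal U}$ is nonsingular if and only if $\alpha<1/2$. If it is singular, no estimator has error $O_P(k^{-1/2})$ along every local sequence.*

The proof is given in Appendix C.1. For comparison, $\gamma^TI_{\mathcal O}\gamma$ is the maximum of $\langle X\gamma,f\rangle^2/\|f\|^2$ over all $f\neq0$ with $qf=0$. Forgetting the order thus removes the slow test functions and adds noise to the remaining ones.

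**Corollary 3.** *Let $\eta=X\gamma$.*

*(a) We have $\gamma^TI_{\mathcal U}\gamma=\gamma^TI_{\mathcal O}\gamma$ if and only if the $w$-weighted average of $\eta$ over the edges leaving a vertex is the same at all vertices.*

*(b) Suppose $W$ has equal row sums and is normal on $L^2(p)$, with orthonormal eigenvectors $g_i$. Let $\bar\eta=D\eta$, viewed also as a function of the source of an edge. Then*
$$\gamma^TI_{\mathcal U}\gamma=\|\eta-\bar\eta\|^2+\sum_{i=2}^n\frac{(1-2\Re\lambda_i)_+}{2-2\Re\lambda_i}\,\big|\langle\bar\eta,g_i\rangle_{L^2(p)}\big|^2 .$$
*Replacing each fraction by one gives $\gamma^TI_{\mathcal O}\gamma$.*

Part (b) covers reversible transition matrices and translation-invariant weights on abelian groups. Each fraction is at most $3/4$, so in these models the order always carries at least a quarter of the information about a source effect.

### 3.2 An adaptive estimator

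The estimators of [8] treat $\hat q$ as if it were the leading left eigenvector of $A(\beta)$. We require only that $\hat q$ lie near the span of *several* leading eigenvectors. We let slow modes vary freely for as long as $\beta$ remains identifiable from the others. The resulting equation is solved by Gauss–Newton steps from a preliminary estimate, in the manner of Le Cam's one-step method [13].

**Algorithm 1.** *Input: the counts $c_k$. Put $\delta=1/\log k$, and return $0$ if any step is undefined.*

1. Set $\tilde w(u,v)=\hat q(u,v)/(\hat qH)(u)$. Regress $\log\tilde w$ on $X$ with an intercept, and call the slope $\tilde\beta$. Evaluate all quantities in steps 2 and 3 at $\tilde\beta$.
2. Take as candidates $\frac12-\delta$ and the numbers $\Re\lambda_i+\delta$ with $i\ge2$ and $\Re\lambda_i>\frac12-\delta$. Let $\kappa$ be the smallest candidate for which the $d$-th singular value of $J_\kappa$ is at least $\delta$.
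3. If $\kappa<1/2$, set $\Omega=\Gamma^+$, with $\Pi_{<\kappa}$ in place of $\Pi_-$ in (1). Otherwise set $\Omega=I$. Put $\hat I=J_\kappa\Omega J_\kappa^T$ and $\Xi=\hat I^{-1}J_\kappa\Omega$.
4. Starting from $\tilde\beta$, apply $\beta\mapsto\beta+\Xi\,(\hat q\,\Pi_{<\kappa}(\beta))^T$ a total of $\lceil\log k\rceil$ times. Return the result $\hat\beta_k$.

Step 1 is the projected empirical estimator of [8, Sections 4.1 and 5.2], with the initial case left out of the counts.

Define $r_k(a)=k^{a-1}$ for $a>1/2$, and $r_k(1/2)=(\log k/k)^{1/2}$. Call $a$ *semisimple* if no eigenvalue of $W$ with real part $a$ has a nontrivial Jordan block.

**Theorem 4.** *Let the data be generated along a local sequence $\beta_k$.*

*(a) If $\alpha<1/2$, then $\sqrt k(\hat\beta_k-\beta_k)\Rightarrow N(0,I_{\mathcal U}^{-1})$ and $\hat I\to I_{\mathcal U}$ in probability.*

*(b) If $\alpha\ge1/2$ is semisimple, then $\hat\beta_k-\beta_k=O_P(r_k(\alpha))$. Without semisimplicity, this holds with an additional factor $(\log k)^n$.*

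The proof is in Appendix C.3. In case (a), the estimator is regular, and it is efficient by Theorem 2 and the convolution theorem [13, Chapter 8]. Wald intervals based on $(k\hat I)^{-1}$ are asymptotically valid.

### 3.3 Lower bounds

We next show that the slower rates cannot be improved.

**Theorem 5.** *Let $a\ge1/2$. Suppose that either (i) $a=\alpha_s$, or (ii) $a=\alpha$ and $\alpha+\Re\lambda_2<3/2$. Put $r=r_k(a)$ if $a$ is semisimple, and $r=r_k(a)(\log k)^{-n}$ otherwise. For every sequence of estimators $\bar\beta_k(c_k)$ and every positive sequence $\varepsilon_k\to0$,*
$$\inf_{|\beta-\beta_0|\le r}\mathbb P_\beta\big(|\bar\beta_k-\beta|\le\varepsilon_kr\big)\longrightarrow0 .$$

The proof is in Appendix C.4. The parameters that fit the data lie near a curve, but this curve depends on the data. For that reason we do not compare two fixed parameters. We instead move the parameter along a volume-preserving flow, with the data held fixed.

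Theorems 2, 4 and 5 together give the following.

**Corollary 6.** *Suppose $W$ is diagonalizable and the covariates are in general position. The local minimax rate from unordered data is*
$$k^{-1/2}\ \text{ if }\alpha_s<\tfrac12,\qquad \sqrt{\log k/k}\ \text{ if }\alpha_s=\tfrac12,\qquad k^{\alpha_s-1}\ \text{ if }\alpha_s>\tfrac12,$$
*and Algorithm 1 attains it. If $\Re\lambda_2<3/4$, the same holds for arbitrary covariates, with $\alpha$ in place of $\alpha_s$.*

In other words, each eigenvalue of $W$ with real part below $1/2$ allows one source effect to be estimated at the parametric rate.

## 4 Extensions

### 4.1 General weight functions

Unrestricted positive weights correspond to $d=m-1$. Then $s=n-1$ and $\alpha=\alpha_s=\Re\lambda_2$, so general position is automatic.

The weights $\tilde w$ satisfy $\hat qHD(\tilde w)=\hat q$ by construction. Hence $q(\tilde\beta)=\hat q$, and step 4 of Algorithm 1 does not move. For general weights, the empirical estimator of Khim and Loh is therefore efficient when $\Re\lambda_2<1/2$, and Theorem 4 supplies its confidence intervals. Otherwise it has the optimal rate, up to logarithms if $\Re\lambda_2$ is not semisimple.

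### 4.2 One intermediate snapshot

Now suppose each transmission is labeled only as early or late, so that we observe $c_j$ and $c_k$ with $j=\lfloor k/2\rfloor$.

**Proposition 7.** *Let $(\check\beta_k,\check\tau)$ minimize $|c_k-c_je^{\tau A(\beta)}|$ subject to $|\beta-\tilde\beta|\le1/\log k$ and $|\tau-\log2|\le1/\log k$. Whatever the value of $\alpha$, we have $\check\beta_k-\beta_k=O_P(k^{-1/2})$ along every local sequence.*

The proof is in Appendix D.1.

## 5 Application to directed cycles

On the directed $n$-cycle, every covariate is a source effect, so $s=d$. The matrix $P$ is the cyclic shift regardless of the weights. The spaces $\mathcal H(a)$ are thus spanned by Fourier modes, and $\Re\lambda_i=\cos(2\pi\lfloor i/2\rfloor/n)$.

**Corollary 8.** *On the directed $n$-cycle, for Lebesgue-almost every $X$ and every $\beta_0$, the rate $k^{-1/2}$ is attainable from unordered data if and only if*
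$$d\le n-1-2\lfloor n/6\rfloor .$$
*For $n\ge7$ and every $d\le n-1$, the error of the projected empirical estimator $\tilde\beta$ is of exact order $k^{\cos(2\pi/n)-1}$ in probability.*

The proof is in Appendix D.2. On a long cycle, these limits require far larger outbreaks than those simulated in [8].

The two-cycle, however, offers a numerical check. There Corollary 3 gives efficiency $3/4$ at equal weights. Table 5 of [8] reports the percentage of estimates within 10 of the truth when the covariates are independent $N(0,0.01^2)$ variables. The normal approximation predicts the proportion $\frac2\pi\arctan\sqrt{k/200}$ with order, and the same expression with $3k/4$ in place of $k$ without it.

| $k$ | 250 | 400 | 500 | 1000 |
|---|---|---|---|---|
| ordered: predicted / reported | 54 / 53 | 61 / 61 | 64 / 67 | 73 / 74 |
| unordered: predicted / reported | 49 / 47 | 56 / 56 | 60 / 61 | 70 / 71 |

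## 6 Discussion

Our criterion for the rate $k^{-1/2}$ is complete, as is the efficiency theory at that rate. Two gaps remain for the slower rates. For nontrivial Jordan blocks at level $\alpha$, our bounds differ by logarithms. For covariates not in general position with $\alpha+\Re\lambda_2\ge3/2$, we have not determined the optimal exponent.

It would also be interesting to choose the times of a few snapshots optimally, and to let the graph grow with $k$.

## Appendix A: Lemmas on Pólya urns

### A.1 A spectral identity

Let $\dot q$ be the $d\times m$ derivative of $q(\beta)$.

**Lemma 9.** *For $0<a\le1$, we have $J_a=\dot q\,\Pi_{<a}$. Moreover, $\gamma^TJ_a=0$ if and only if $(X\gamma)(u,v)=g(u)$ for some $g$ that belongs to $\mathcal H(a)$ modulo constants. In particular, $J_a$ has rank $d$ if and only if $a>\alpha$.*

*Proof.* We have $\partial_iA=A\operatorname{diag}(X_{\cdot i})-\mu_iA$, where the scalar $\mu_i$ comes from normalizing the Perron root. Differentiating $qA=q$ gives $\dot q(I-A)=X^TQ-\mu q$. Multiplying by $\Pi_{<a}$ proves the first claim.

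Next, $\gamma^TJ_a=0$ exactly when $(X\gamma)^TQ$ lies in the left invariant subspace of $A$ for real parts at least $a$. The map $y\mapsto yD$ is injective, its range is the row space of $A$, and $DA=WD$. So this subspace is the image of the corresponding left invariant subspace of $W$. The equation $(X\gamma)^TQ=yD$ says that $(X\gamma)(u,v)=y(u)/p(u)$. Finally, entrywise division by $p$ turns $y\mapsto yW$ into $g\mapsto Pg$. ∎

### A.2 Convergence in total variation

For each $b\ge1/2$ that is the real part of an eigenvalue, let $\Pi_b$ be the corresponding spectral projection. Thus $\Pi_1=hq$. Put $\Pi_+=\sum_{b>1/2}\Pi_b$, and set $\Pi_{1/2}=0$ if no eigenvalue has real part $1/2$.

We call $\Pi_-$ and the $\Pi_b$ the *blocks*. For $\beta$ near $\beta_0$, we write $\Pi_-(\beta)$ and $\Pi_b(\beta)$ for their analytic continuations. Following a standard device of perturbation theory [7], put
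$$U(\beta)=\Pi_-(\beta)\Pi_-+\sum_b\Pi_b(\beta)\Pi_b .$$
Then $U(\beta_0)=I$, and $\Pi(\beta)U(\beta)=U(\beta)\Pi$ for every block $\Pi$.

Choose a Jordan basis $(g_{l,j})_{j\ge0}$ of the range of $\Pi_{1/2}$, closed under conjugation, in which $g_{l,0}$ is the eigenvector of the $l$-th chain. Let $\Delta_tg_{l,j}=t^{-j}g_{l,j}$, and let $\Delta_t$ vanish on the other blocks. Define
$$N_t=e^{-t/2}\Pi_-+(te^t)^{-1/2}\Delta_t+e^{-tA}\Pi_+,\qquad S_\tau=e^{-\tau/2}(I-\Pi_+)+e^{-\tau A}\Pi_+ .$$
Directly from the definitions,
$$N_t\to0,\qquad N_t^{-1}N_{t+\tau}\to S_\tau,\qquad |N_t^{-1}N_\sigma|\le Ke^{K(t-\sigma)}\quad(1\le\sigma\le t). \tag{3}$$
Let $L_k=N_{\log k}(I-\Pi_1)$. This matrix is invertible on $E_0=\{y:yh=0\}$, and
$$|L_k|=O(k^{-1/2}),\qquad |L_k^{-1}|=k^{\max(1/2,\,\Re\lambda_2)+o(1)} . \tag{4}$$

Obtain $c_k^*$ from $c_k$ by adding an independent vector, uniform on a fundamental cell of the lattice $\Lambda=\{x\in\mathbb Z^m:x\mathbf 1=0\}$. This does not change likelihood ratios. Put
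$$Y_k(\beta)=c_k^*\,U(\beta)L_k\in E_0 .$$

**Lemma 10.** *There is a random vector $Y$ with a density on $E_0$ such that, along every local sequence, the law of $Y_k(\beta_k)$ under $\mathbb P_{\beta_k}$ converges to that of $Y$ in total variation. The component $Y\Pi_-$ has law $N(0,\Gamma)$ and is independent of $Y(I-\Pi_-)$.*

For a fixed parameter, weak limits of this kind are classical [3, 6], and Mailler [10] obtains densities for the large components of balanced urns. We need total variation and a moving parameter, so Appendix B gives a full proof.

Let $R(\beta):E_0\to\{x:x\mathbf 1=0\}$ be the inverse of $x\mapsto xU(\beta)(I-\Pi_1)$. Since $q(\beta)U(\beta)(I-\Pi_1)=0$, we have
$$c_k^*/k=q(\beta)+k^{-1}Y_k(\beta)L_k^{-1}R(\beta). \tag{5}$$
By (4) and Lemma 10, it follows that $\hat q-q(\beta_k)=O_P(k^{-\epsilon})$.

## Appendix B: Proof of Lemma 10

### B.1 Moments in continuous time

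We use the embedding of Athreya and Karlin [2], in which each case at $u$ independently transmits along $(u,v)$ at rate $w(u,v)$. Start from a fixed vector $B_0\neq0$ of cases. Let $C(t)$ count the transmissions by time $t$, and let $B(t)=B_0+C(t)H$. The process $M(t)=C(t)-\int_0^tB(\sigma)D(\beta)\,d\sigma$ is a martingale, and variation of constants gives
$$C(t)=\int_0^t\big(B_0D(\beta)\,d\sigma+dM(\sigma)\big)e^{(t-\sigma)A(\beta)} . \tag{6}$$

Limits as $t\to\infty$ below are uniform over $\beta\in\mathcal B_t=\{\beta:|\beta-\beta_0|\le e^{-\sqrt t}\}$. Put
$$Z_t=C(t)U(\beta)N_t,\qquad F_t(\sigma)=e^{\sigma/2}e^{(t-\sigma)A(\beta)}U(\beta)N_t .$$

The matrix $A'=U(\beta)^{-1}A(\beta)U(\beta)$ commutes with every block, and $|A'-A|\le Ke^{-\sqrt t}$. Duhamel's formula gives
$$|(e^{\sigma A'}-e^{\sigma A})\Pi_b|\le Kt^{2n+1}e^{-\sqrt t}e^{b\sigma}\qquad(0\le\sigma\le t).$$
Consequently, uniformly in $0\le\sigma\le t$,
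$$\begin{aligned}
F_t(\sigma)\Pi_-&=U(\beta)e^{(t-\sigma)(A'-I/2)}\Pi_-=O(e^{-\epsilon(t-\sigma)}),\\
F_t(\sigma)\Pi_{1/2}&=t^{-1/2}\big(e^{(t-\sigma)(A-I/2)}\Delta_t+o(1)\big)=O(t^{-1/2}),\\
F_t(\sigma)\Pi_+&=e^{-\sigma(A-I/2)}\Pi_++o(1)e^{-\epsilon\sigma}=O(e^{-\epsilon\sigma}).
\end{aligned}\tag{7}$$
In the middle line we used the following fact. If the $l$-th chain has eigenvalue $\frac12+i\omega_l$, then for $0\le\sigma\le t$,
$$e^{\sigma(A-I/2)}\Delta_tg_{l,j}=e^{i\omega_l\sigma}\frac{(\sigma/t)^j}{j!}\,g_{l,0}+O(1/t). \tag{8}$$

By (6),
$$\operatorname{Cov}Z_t=\int_0^tF_t(\sigma)^T\operatorname{diag}\big(e^{-\sigma}B_0D(\beta)e^{\sigma A(\beta)}\big)F_t(\sigma)\,d\sigma .$$
The diagonal matrix is bounded, is positive definite for $\sigma>0$, and tends to $(B_0Dh)Q$ as $\sigma\to\infty$ and $\beta\to\beta_0$. The product of any two different bounds in (7) has integral $o(1)$. Hence
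$$\mathbb EZ_t\to B_0D\int_0^\infty e^{-\sigma A}\Pi_+\,d\sigma,\qquad \operatorname{Cov}Z_t\to(B_0Dh)(\Gamma+\Gamma_{1/2})+\Gamma_+(B_0), \tag{9}$$
where the three covariance terms come from the three lines of (7).

Each term is positive definite on the range of its projection. For $\Gamma$ and $\Gamma_+(B_0)$ this is immediate. For $\Gamma_{1/2}$, existence and positivity follow from (8): distinct frequencies decouple by the Riemann–Lebesgue lemma, and the functions $x\mapsto x^jg_{l,0}$ on $[0,1]$ are linearly independent. The limiting covariance in (9) is therefore positive definite.

The generator sends $V=BD(\beta)h(\beta)$ to $V$, and it sends $V^2$ to at most $2V^2+KV$. Thus $\mathbb E|B(\sigma)|^2\le Ke^{2\sigma}$. The Burkholder–Rosenthal and Minkowski inequalities now give
$$\mathbb E|Z_t-\mathbb EZ_t|^4\le K\Big(\int_0^t|F_t|^2d\sigma\Big)^2+K\int_0^te^{-\sigma}|F_t|^4d\sigma\le K. \tag{10}$$

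### B.2 Weak convergence

Under $\beta_0$, the process
$$\xi_\sigma=B(\sigma)D\int_\sigma^\infty e^{-\tau A}\Pi_+\,d\tau=\xi_0+\int_0^\sigma dM(\tau)\,e^{-\tau A}\Pi_+$$
is an $L^2$-bounded martingale. Let $\xi$ be its limit, and note that $\xi_\sigma h=e^{-\sigma}B(\sigma)Dh\ge0$.

Fix $\sigma$ and condition on the process up to that time. Apart from the vanishing term $C(\sigma)U(\beta)N_t$, the vector $Z_t$ is a sum of independent vectors, one for each case present. Each has the law of $Z_{t-\sigma}N_{t-\sigma}^{-1}N_t$ started from that case. By (3), (9) and (10), as $t\to\infty$:

- the conditional mean tends to $\xi_\sigma$;
- the conditional covariance tends to $(\xi_\sigma h)(\Gamma+\Gamma_{1/2})+O(|B(\sigma)|e^{-(1+\epsilon)\sigma})$;
- the third absolute central moments sum to $O(|B(\sigma)|e^{-3\sigma/2})$.

The law of $C(\sigma)$ is continuous in $\beta$ in total variation. The estimate in Lyapunov's central limit theorem therefore gives, for fixed $\vartheta$,
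$$\limsup_{t\to\infty}\Big|\mathbb E_\beta e^{iZ_t\vartheta}-\mathbb E_{\beta_0}e^{i\xi_\sigma\vartheta-\frac12(\xi_\sigma h)\vartheta^T(\Gamma+\Gamma_{1/2})\vartheta}\Big|\le K_\vartheta e^{-\epsilon\sigma}.$$
Letting $\sigma\to\infty$, we obtain
$$Z_t\Rightarrow Z=\xi+\sqrt{\xi h}\,G,\qquad G\sim N(0,\Gamma+\Gamma_{1/2})\text{ independent of }\xi. \tag{11}$$

### B.3 Decay of the characteristic function

Let $\phi_u(t)=\mathbb Ee^{iC(t)\theta}$ for a process started from one case at $u$, where $\theta\in[-\pi,\pi]^m$. Put $\vartheta_t=(U(\beta)N_t)^{-1}\theta$, so that $C(t)\theta=Z_t\vartheta_t$. We claim that for large $t$ and $\beta\in\mathcal B_t$,
$$|\phi_u(t)|\le K(1+|\vartheta_t|)^{-\epsilon}. \tag{12}$$
We exploit the Poisson structure of the process, in the spirit of the theory of operator self-decomposable laws [15]. The direct transmissions of the initial case form a Poisson process, so
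$$\log|\phi_u(t)|=-\int_0^t\sum_vw(u,v)\Big(1-\Re\big(e^{i\theta(u,v)}\phi_v(\sigma)\big)\Big)d\sigma. \tag{13}$$
In particular, each $|\phi_u|$ is nonincreasing.

By (9), (10) and Taylor's theorem, there are $t_0$, $\delta_0>0$ and $\chi<1$ such that $\max_u|\phi_u(\sigma)|\le\chi$ whenever $t_0\le\sigma\le t$ and $|\vartheta_\sigma|=\delta_0$. To prove (12), we may assume $|\vartheta_t|\ge\delta_0$. Let $\sigma$ be the first time in $[t_0,t]$ at which $|\vartheta_\sigma|\ge\delta_0$.

If $\sigma>t_0$, the preceding bound applies. If $\sigma=t_0$, then $\theta$ is bounded away from zero. For each edge $e$, the support of $C(t_0)$ contains two points differing by one use of $e$, so $|\phi_u(t_0)|<1$. By compactness, the bound again holds after increasing $\chi<1$.

In both cases $|\vartheta_\sigma|\le K$, so (3) gives $|\vartheta_t|\le Ke^{K(t-\sigma)}$. After time $\sigma$, the integrand in (13) is at least $(1-\chi)\sum_vw(u,v)$. Hence $|\phi_u(t)|\le e^{-\epsilon(t-\sigma)}$, which proves (12).

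### B.4 Return to discrete time

With $\epsilon$ as in (12), fix an integer $\ell>m/\epsilon$. Condition on the initial case and the first $\ell$ transmissions, and run the continuous-time process from that state. Its characteristic function is a product of $\ell+1$ factors satisfying (12), so it has an integrable bound in $\vartheta_t$. By Fourier inversion on $\mathbb Z^m$, (11) and dominated convergence, $Z$ has a continuous density $\psi$ and
$$\sup_{x\in\mathbb Z^m}\Big|\frac{\mathbb P_\beta(C(t)=x)}{\det N_t}-\psi\big(xU(\beta)N_t\big)\Big|\to0. \tag{14}$$
In particular, $Zh=\xi h>0$ almost surely.

Normalize Lebesgue measure on $E_0$ so that $(z,y)\mapsto zq+y$ preserves volume. Since $q\mathbf 1=1$, the projection of $\Lambda$ onto $E_0$ along $q$ has covolume one. Thus $\Lambda U(\beta_k)L_k$ has covolume $(1+o(1))\,k\det N_{\log k}$.

Fix $y\in E_0$, and let $x_k$ be the value of $c_k$ that corresponds to $Y_k(\beta_k)=y$. By (3)–(5),
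$$x_k/k\to q,\qquad (x_k-c_\ell)U(\beta_k)N_{\log k+\tau}\to(q+y)S_\tau .$$
The total jump rate in state $x_k$ is $(1+o(1))k$, because $qA\mathbf 1=1$. Each state is visited at most once, so computing its expected occupation time gives
$$\mathbb P(c_k=x_k)=(1+o(1))\,k\int_0^\infty\mathbb P(C(t)=x_k-c_\ell)\,dt .$$
Substitute $t=\log k+\tau$, and apply (14) and Fatou's lemma. The density of $Y_k(\beta_k)$ at $y$ then has lower limit at least
$$\int_{\mathbb R}\psi\big((q+y)S_\tau\big)\det S_\tau\,d\tau. \tag{15}$$

The map $(\tau,y)\mapsto(q+y)S_\tau$ is a bijection onto $\{z:zh>0\}$ with Jacobian $\det S_\tau$. So (15) is the probability density of
$$Y=ZS_{\log(\xi h)}-q=\xi e^{-\log(\xi h)A}-q+G .$$
Scheffé's argument gives convergence in total variation. Here $Y\Pi_-=G\Pi_-$ is $N(0,\Gamma)$ and independent of the remaining components.

Finally, average over the finitely many initial histories. Their probabilities converge, and the law of $G$ is the same for all of them. This proves Lemma 10. ∎

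## Appendix C: Proofs for Section 3

### C.1 Proof of Theorem 2

Write $J=J_{1/2}$ and $\beta_k=\beta_0+\gamma/\sqrt k$. By (5),
$$Y_k(\beta_0)=Y_k(\beta_k)\,L_k^{-1}R(\beta_k)L_k+kq(\beta_k)L_k .$$
On $E_0$ we have $R(\beta_k)(I-\Pi_1)=I+O(k^{-1/2})$, so (4) shows that $L_k^{-1}R(\beta_k)L_k\to I$. Also $qL_k=0$ and $\sqrt kL_k\to\Pi_-$, so Lemma 9 gives $kq(\beta_k)L_k\to\gamma^TJ$.

By Lemma 10, $Y_k(\beta_0)$ converges in total variation to $Y$ under $\beta_0$, and to $Y+\gamma^TJ$ under $\beta_k$. Both densities converge in $L^1$, so the likelihood ratio differs by $o_P(1)$ from the ratio of the limiting densities. The shift affects only the independent Gaussian component $Y\Pi_-$. This proves the expansion, with
$$T_k=J\Gamma^+(k^{-1/2}c_k\Pi_-)^T .$$

Next, $\gamma^TI_{\mathcal U}\gamma$ is the maximum of $(\gamma^TJg)^2/g^T\Gamma g$ over $g=\Pi_-g\ne0$. Write $g=(I-A)f$ with $f=\Pi_-f$. Then $\gamma^TJg=\langle X\gamma,f\rangle$, and
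$$e^{-t}\|e^{tA}g\|^2=e^{-t}\|e^{tA}Af\|^2-\frac{d}{dt}\big(e^{-t}\|e^{tA}f\|^2\big).$$
Integrating over $t$ gives (2).

Since $\ker\Gamma=\ker\Pi_-\subseteq\ker J$, the matrices $I_{\mathcal U}$ and $J$ have the same rank. The criterion for nonsingularity now follows from Lemma 9.

If $\gamma^TJ=0$ with $\gamma\ne0$, then the laws of $c_k$ under $\beta_0$ and $\beta_0+z\gamma/\sqrt k$ merge in total variation for each fixed $z$. They still merge when $z=z_k\to\infty$ sufficiently slowly. No estimator can have error $O_P(k^{-1/2})$ under both sequences. ∎

### C.2 Proof of Corollary 3

(a) Assume $\gamma\neq0$, and put $\eta_0=\eta-(q\eta)\mathbf 1$. Every $f$ in (2) has $qf=0$. By Cauchy–Schwarz, the ratio is at most $\|\eta_0\|^2=\gamma^TI_{\mathcal O}\gamma$, with equality exactly when $f$ is proportional to $\eta_0$ and $Af=0$. The kernel of $A$ lies in the range of $\Pi_-$, so equality is attained if and only if $A\eta_0=0$. This is equivalent to $D\eta_0=0$, which is the stated condition.

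(b) Here $W$ is stochastic, and $\bar f=Df$ is the conditional mean of $f$ under $q$ given the source. Write $\bar f=\sum_if_ig_i$. As in Lemma 9, the condition $f=\Pi_-f$ means that $f_i=0$ whenever $\Re\lambda_i\ge1/2$. Since $e^{tA}Af=He^{tW}\bar f$, the denominator in (2) equals
$$\|f-\bar f\|^2+\sum_{\Re\lambda_i<1/2}\Big(1+\frac1{1-2\Re\lambda_i}\Big)|f_i|^2 .$$
Maximizing against this diagonal quadratic form gives the result. ∎

### C.3 Proof of Theorem 4

The estimate $\tilde\beta$ is a smooth function of $\hat q$, and it equals $\beta$ when $\hat q=q(\beta)$. By (5), we may fix $\epsilon>0$ so that, with probability tending to one, each of $|\beta_k-\beta_0|$, $|\tilde\beta-\beta_0|$ and $|\hat q-q(\beta_k)|$ is at most $k^{-\epsilon}$. We work on this event. Let $\mathcal B$ be the ball of radius $k^{-\epsilon/2}$ about $\beta_0$.

We first identify the projection chosen in step 2. Eigenvalues are Hölder continuous, so on $\mathcal B$ they move by $o(\delta)$. The projections associated with the candidates are therefore, throughout $\mathcal B$, exactly the analytic continuations of $\Pi_-$ and of the $\Pi_{\le b}$ with $1/2\le b<1$.

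By Lemma 9, the singular value in step 2 is $O(k^{-\epsilon})$ if the projection excludes the real part $\alpha$. Otherwise it has a positive limit. So the algorithm selects the continuation $\Pi^*(\beta)$ of $\Pi^*=\Pi_-$ in case (a), and of $\Pi^*=\Pi_{\le\alpha}$ in case (b).

It follows that $\hat I$ and $\Xi$ converge in probability. In case (a), the estimate of $\Gamma$ has constant rank, so its pseudoinverse converges. The limits are then $I_{\mathcal U}$ and $I_{\mathcal U}^{-1}J_{1/2}\Gamma^+$.

Differentiating $q(\beta)\Pi^*(\beta)=0$ shows that $\beta\mapsto\hat q\,\Pi^*(\beta)$ has derivative $-J_\kappa(\tilde\beta)+O(k^{-\epsilon/2})$ on $\mathcal B$. Since $\Xi J_\kappa(\tilde\beta)^T=I$, the map in step 4 has Lipschitz constant $O(k^{-\epsilon/2})$ there. It moves $\beta_k$ by
$$\zeta_k=\Xi\,(\hat q\,\Pi^*(\beta_k))^T=O(k^{-\epsilon}).$$
The iterates thus remain in $\mathcal B$, and after $\lceil\log k\rceil$ steps,
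$$\hat\beta_k-\beta_k=\zeta_k+o(|\zeta_k|)+o(1/k).$$

Finally,
$$\hat q\,\Pi^*(\beta_k)=k^{-1}Y_k(\beta_k)L_k^{-1}\Pi^*U(\beta_k)^{-1}+O(1/k).$$
In case (a), $L_k^{-1}\Pi^*=\sqrt k\,\Pi_-$, and Lemma 10 gives the normal limit. In case (b), $|L_k^{-1}\Pi^*|=O(kr_k(\alpha))$ if $\alpha$ is semisimple, and Jordan blocks contribute at most a factor $(\log k)^n$. Tightness of $Y_k(\beta_k)$ completes the proof. ∎

### C.4 Proof of Theorem 5

Restrict $\beta-\beta_0$ to the subspace of those $\gamma$ for which $X\gamma$ depends only on the source. We identify this subspace with $\mathbb R^s$. Let $\beta=\beta_0+r\omega$, with $\omega$ uniform on the unit ball. Put
$$x=c_k^*/k,\qquad y=kxU(\beta)L_k .$$
By Lemma 10, the joint law of $(\omega,y)$ converges in total variation to a fixed law with a density.

Let $\mathcal E_k$ be the set of $(\omega,y)$ for which $|\bar\beta_k-\beta|\le\varepsilon_kr$. It suffices to prove the following: every subsequence has a further subsequence, and an open set of full measure, such that $\operatorname{vol}(\mathcal E_k\cap\mathcal K)\to0$ for each compact subset $\mathcal K$ of that set. We first treat case (i).

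**Step 1: a rank bound.** Let $\Phi(\beta,x)=xU(\beta)\Pi_{<a}$. We claim that $\partial_\beta\Phi$ has rank at most $s-1$.

In our submodel, changing $\beta$ only rescales the rows of $D$. So the row space $\mathcal R$ of $A(\beta)$ does not depend on $\beta$. It contains the rows of every $\Pi_b(\beta)$ with $b\ge1/2$. Since the blocks sum to $I$, it also contains the rows of $\Pi_-(\beta)-\Pi_-$. Moreover, $\mathcal R$ is invariant under each block. Summing over the blocks gives
$$xU(\beta)-x=\sum_\Pi x\big(\Pi(\beta)-\Pi\big)\Pi\in\mathcal R .$$
Thus $\partial_\beta\Phi$ takes values in $\mathcal R\Pi_{<a}$. The dimension of this space is the number of eigenvalues of $W$ with real part below $\Re\lambda_{n-s+1}$, which is at most $s-1$.

**Step 2: a vector field.** Let $\varrho$ be the largest rank of $\partial_\beta\Phi$ on a small ball about $(\beta_0,q)$, within the set where $x\mathbf 1=1$. Choose $\varrho$ coordinates of $\Phi$ and $s-1-\varrho$ coordinates of $\beta$ whose $\beta$-gradients are independent at some point. Let $V(\beta,x)\in\mathbb R^s$ be the generalized cross product of these gradients, with $V=1$ if $s=1$.

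The field $V$ is analytic and not identically zero. Like every cross product of gradients, it is divergence-free in $\beta$. Wherever $V\ne0$, the chosen $\varrho$ gradients span all the gradients of $\Phi$. Hence $\partial_\beta\Phi[V]=0$ everywhere.

**Step 3: rescaling.** By (5), $V$ is an analytic function of $(r\omega,\,yL_k^{-1}/k)$. For large $k$, this linear function of $(\omega,y)$ has all its singular values in $[k^{-1},k^{-\epsilon}]$.

Let $j$ be the order of vanishing of $V$ at the origin. Take a Taylor polynomial of degree greater than $j/\epsilon$, and let $\nu_k$ be the norm of its coefficient vector in the variables $(\omega,y)$. The terms of degree $j$ give $\nu_k\ge k^{-j}/K$, so the remainder is $o(\nu_k)$ on compact sets. Along a subsequence, $V/\nu_k$ therefore converges locally uniformly to a nonzero polynomial map $V_\infty(\omega,y)$. The open set $\{V_\infty\ne0\}$ has full measure.

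**Step 4: the flow.** Consider the flow
$$\dot\beta=rV/\nu_k,\qquad\dot x=0 .$$
It preserves volume in $(\beta,x)$. The Jacobian of $(\beta,x)\mapsto(\omega,y)$ is a constant times $1+O(|\beta-\beta_0|)$, so on compact sets the flow preserves volume in $(\omega,y)$ up to a factor $1+o(1)$.

In these coordinates, $\dot\omega=V/\nu_k$. Step 2 gives $\dot y\,\Pi_{<a}=0$, and the choice of $r$ gives
$$|\dot y(I-\Pi_{<a})|\le Kkr\,|L_k(I-\Pi_{<a})|\,|\dot\omega|\le K|\dot\omega| .$$
The velocity is thus bounded on compact sets, uniformly in $k$.

Fix a compact set $\mathcal K\subset\{V_\infty\ne0\}$. There are $\tau_0,v_0>0$ such that, for large $k$, every trajectory from $\mathcal K$ stays within distance one of $\mathcal K$ until time $\tau_0$ and satisfies
$$|\omega(\tau)-\omega(0)|\ge v_0\tau\qquad(0\le\tau\le\tau_0).$$

The estimator is constant along trajectories, because $x$ is. So two points of $\mathcal E_k$ on one trajectory have $\omega$-coordinates within $2\varepsilon_k$ of each other. It follows that the images of $\mathcal E_k\cap\mathcal K$ at the times $0,\,3\varepsilon_k/v_0,\,6\varepsilon_k/v_0,\dots$ up to $\tau_0$ are disjoint. They lie in a fixed bounded set, so $\operatorname{vol}(\mathcal E_k\cap\mathcal K)=O(\varepsilon_k)$. This proves case (i).

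**Case (ii).** By Lemma 9, there is a unit vector $\gamma\in\mathbb R^s$ with $\gamma^TJ_a=0$. Take $V\equiv\gamma$ and $\nu_k=1$. Differentiating $\Phi(\beta,q(\beta))=0$ shows that $\partial_\beta\Phi[\gamma]$ vanishes at $(\beta_0,q)$. By (4) and (5), its norm is at most $k^{\Re\lambda_2-1+o(1)}$ on compact sets of $(\omega,y)$. Therefore
$$|\dot y\,\Pi_{<a}|\le kr\cdot k^{\Re\lambda_2-1+o(1)}\cdot k^{-1/2}=k^{\alpha+\Re\lambda_2-3/2+o(1)}\to0 .$$
The velocity is again bounded, and the rest of Step 4 applies unchanged. ∎

## Appendix D: Proofs for Sections 4 and 5

### D.1 Proof of Proposition 7

Let $t_i$ be the time of the $i$-th transmission in the embedding. The jump rate after $i$ transmissions is at least $i/K$, so $\tau^*=t_k-t_j=O_P(1)$. Since $\mathbb E|M(t_k)|^2=k$, Doob's inequality gives $\sup_{t\le t_k}|M(t)|=O_P(\sqrt k)$. Applying variation of constants on $[t_j,t_k]$ and integrating by parts, we obtain
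$$c_k-c_je^{\tau^*A(\beta_k)}=O_P(\sqrt k).$$

Multiplying by $h(\beta_k)$ and using (5) gives $\tau^*=\log2+O_P(k^{-\epsilon})$. Hence $(\beta_k,\tau^*)$ is feasible with probability tending to one. The values of $(\beta,\tau)\mapsto k^{-1}c_je^{\tau A(\beta)}$ at this point and at the minimizer therefore differ by $O_P(k^{-1/2})$.

By differentiating $q(\beta)e^{\tau A(\beta)}=e^\tau q(\beta)$, we see that the derivative of this map converges in probability, uniformly on the convex feasible set, to
$$(\gamma,\sigma)\mapsto\gamma^T\dot q\,(I-2^{A-I})+\sigma q .$$
It remains to check that this linear map is injective. Suppose the expression vanishes, and multiply it by $\Pi_{<1}$. Since $|2^{\lambda-1}|<1$ for every eigenvalue $\lambda\ne1$, we get $\gamma^TJ_1=0$. Lemma 9 gives $\gamma=0$, and then $\sigma=0$. ∎

### D.2 Proof of Corollary 8

The spaces $\mathcal H(a)$ do not depend on the weights, so almost every $X$ is in general position for all $\beta_0$. Exactly $n-1-2\lfloor n/6\rfloor$ eigenvalues have real part below $1/2$. The first claim follows from Corollary 6.

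For the second claim, put $\rho=\cos(2\pi/n)>1/2$. By (5), up to a multiple of $q$,
$$\hat q-q=k^{\rho-1}\big(Y_k(\beta_0)\,\Pi_\rho\,k^{A-\rho I}+o_P(1)\big).$$
Multiples of $q$ do not affect $\tilde w$ to first order. A perturbation $yD$ of $q$ changes $\log\tilde w(u,v)$ to first order by $((I-P)g)(u)$, where $g=y/p$ entrywise.

The matrix $I-P$ is invertible on the plane of the first Fourier modes. For almost every $X$, the regression slope does not vanish identically on that plane. The matrices $k^{A-\rho I}$ act on the block $\Pi_\rho$ through a compact group, and $Y\Pi_\rho$ has a density. Hence $k^{1-\rho}|\tilde\beta-\beta_0|$ is bounded away from zero and infinity in probability. ∎
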